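# An order barrier for subtraction-free approximation of probability density functions at any depth, with application to sparse grids and linear lifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Histograms and many kernel and finite element density estimators are nonnegative because they are assembled from nonnegative univariate functions without subtraction. We show that no approximation of this kind can have a dimension-independent rate, even for a fixed quartic probability density function (PDF). In $d\ge13$ variables, suppose that a PDF vanishes quadratically on a generic piece of hypersurface. Then every nonnegative sum–product circuit of size $N$, of any depth and with arbitrary univariate factors, has $L^p$ error at least $N^{-(4+2/p)/(d-12)-o(1)}$. The order $4+2/p$ is sharp for such quartic PDFs, and mixtures of products attain order four in the maximum norm for every smooth PDF. For nonnegative factorizations of $(1-x\cdot y)^2$ with $d\ge14$, the exponent in the maximum norm is exactly $4/(d-6)$. This also determines the exponent for linear programming approximations of the semidefinite cone of order at least eight. For PDFs bounded away from zero there is no barrier, and we give an explicit nonnegative sparse-grid estimator.

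## 1 Introduction

An estimator of a probability density function (PDF) should itself be a PDF, and the simplest way to make it nonnegative is never to subtract. Histograms and kernel estimators with nonnegative kernels work this way. So does the estimator of Capodaglio and Gunzburger [7]. Given samples $Y^1,\dots,Y^M$ in $\Gamma=[0,1]^d$ and the tensor-product hat functions $\phi_j$ of a grid of bins, it is

$$f_{\delta,M}=\sum_j F_j\phi_j,\qquad F_j=\frac{1}{M\int_\Gamma\phi_j}\sum_{m=1}^M\phi_j(Y^m).\tag{1}$$

It has unit integral, requires neither a constraint nor a linear solve, and has cost linear in $M$. However, a grid of side $\delta$ has $\delta^{-d}$ bins. The paper [7] closes by proposing sparse-grid basis functions [6, 19] as a way to make the method scale with the dimension. This raises the question of whether intrinsic positivity is compatible with a dimension-independent rate.

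The estimator (1), like any sparse-grid variant with nonnegative basis functions and coefficients, is a *mixture of products*

$$g(Y)=\sum_{r=1}^N\prod_{l=1}^d g_{r,l}(Y_l),\qquad g_{r,l}\ge0.\tag{2}$$

Low-rank histograms [23] also have this form. Nesting sums and products gives more economical formats, such as nonnegative tensor trains, hierarchical Tucker densities [21], and sum–product networks. All of these are *positive circuits* in the sense of Section 2.

Some limitations of positivity are known. Positive linear operators saturate at order two [13], and nonnegative combinations of a fixed kernel have restricted expressive power [17]. These results do not apply when the factors are chosen freely for each PDF. For circuits, subtraction can save exponentially many operations [22], and exponential lower bounds are known for probabilistic circuits [15, 16, 18]. Similar bounds hold for nonnegative factorizations of shifted squared inner products [4, 5, 9]. These works let the number of variables grow. They do not determine rates of convergence in a fixed dimension.

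We study such rates. Let $E_N(f)_p$ be the least $L^p$ error of a positive circuit of size $N$. If $f$ vanishes quadratically on a generic piece of hypersurface, we prove that

$$E_N(f)_p\ge N^{-(4+2/p)/(d-12)-o(1)}.$$

Such an $f$ can be a quartic polynomial, which is represented exactly by $O(d^4)$ products once subtraction is allowed. Three constructions show how sharp the bound is. First, for these quartics, $E_N(f)_p\le CN^{-(4+2/p)/(d+2)}$. Second, every $C^4$ density is within $C(N/\log N)^{-4/d}$ of a mixture (2) in the maximum norm. Depth therefore does not improve the worst-case exponent in that norm, to leading order in $d$. Third, for two groups of variables our lower bound is attained with exactly the same exponent.

The proof of the lower bound combines the information-theoretic view of nonnegative factorizations [5] with a multiscale analysis in the spirit of Hochman [11]. Its anisotropic cells resemble those used for incidence problems in [8].

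Section 2 defines the approximations and proves the lower bound. Section 3 contains the three constructions. Section 4 applies the results to sparse-grid estimation and to linear lifts, and Section 5 lists what remains open.

## 2 Intrinsically positive approximations of PDFs

A *positive circuit* is a finite directed acyclic graph in which each node carries a function and a set of coordinates, called its scope. There are three kinds of nodes:

- a leaf carries an arbitrary nonnegative measurable function of one coordinate;
- a sum node carries a nonnegative linear combination of two children with the same scope;
- a product node carries the product of two children with disjoint scopes, and its scope is their union.

The output node has full scope, and the size is the number of nodes. Disjointness of scopes lets one compute the integral by integrating the leaves. For $1\le p\le\infty$, let $E_N(f)_p$ be the infimum of $\|f-g\|_{L^p(\Gamma)}$ over positive circuits $g$ of size at most $N$. We do not require $\int g=1$. Normalizing changes our upper bounds only by a constant factor.

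Given a partition $\pi$ of the coordinates into $k$ blocks, write $Y=(Y_1,\dots,Y_k)$ and let $Y_{-a}$ denote all blocks other than $Y_a$. A *$\pi$-product* is a function $\prod_{a=1}^k g_a(Y_a)$ with nonnegative measurable factors. The following is a three-block form of a standard decomposition of circuits; compare [18, 22].

**Lemma 1.** *For $d\ge2$, a positive circuit of size $N$ is a sum of at most $N$ terms, each a $\pi$-product for some partition $\pi$ into two or three blocks of size at most $d/2$.*

*Proof.* Call a node large if its scope has more than $d/2$ elements. Let $\mathcal U$ be the set of large product nodes with no large child. By induction, every large node $v$ equals $\sum_u c_{v,u}\,u$, summed over the $u\in\mathcal U$ whose scope lies in that of $v$, where $c_{v,u}\ge0$ depends only on the remaining coordinates of $v$. Indeed, at a sum node we combine the coefficients, and at a product node outside $\mathcal U$ we multiply them by the small child. At the output, the factors of each term are $c_{v,u}$ and the two children of $u$. ∎

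For the rest of this section we assume that, near an interior point $Y^*$,

$$f=w\,q^2,\qquad q\in C^3,\quad q(Y^*)=0,\quad w\text{ continuous and positive}.\tag{3}$$

Let $\pi$ have $k$ blocks, with $\nabla_aq(Y^*)\ne0$ for each block $a$. Define a space of dimension $d-k$ and a symmetric bilinear form by

$$T_\pi(Y)=\{u:\ \nabla_aq(Y)\cdot u_a=0\text{ for all }a\},\qquad \mathcal H_\pi(u,v)=\sum_{a\ne b}u_a^{\mathsf T}H_{ab}(Y)v_b,$$

where $H_{ab}$ is the $(a,b)$ block of the Hessian of $q$. The *index* of $\pi$ is

$$\boxed{\,D_\pi=\rho_\pi-4(k-1),\qquad \rho_\pi=\text{rank of }\mathcal H_\pi\text{ on }T_\pi(Y^*).\,}$$

For two blocks of equal size, full rank is the rotational curvature condition of Phong and Stein [20]. We call $q$ *generic* if all its first partial derivatives at $Y^*$ are nonzero and every partition in Lemma 1 has index at least $d-12$. The next lemma justifies the name.

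**Lemma 2.** *Fix a gradient with nonzero entries. Then $q$ is generic for all Hessians outside a proper algebraic set.*

*Proof.* A lower bound on a rank is the nonvanishing of a minor, so it suffices to find one Hessian for each partition. Choose a basis of each space $(\nabla_aq)^\perp$. For three blocks there are $d-3$ basis vectors, with at most $(d-2)/2$ in any block. All but at most one can therefore be matched in pairs from different blocks. Choose the $H_{ab}$ so that $\mathcal H_\pi$ is the adjacency form of this matching. Then $\rho_\pi\ge d-4$. For two blocks, the same argument gives $\rho_\pi=d-2$. ∎

### 2.1 The lower bound

Let $g=\sum_{r=1}^Ng_r$, where $g_r=\prod_ag_{r,a}$ is a $\pi_r$-product and each $\pi_r$ has index at least $D>0$. We restrict everything to a small cube centered at $Y^*$ and rescale it to $\Gamma$. We may then assume that, at every point, (3) holds, each $|\nabla_aq|$ is bounded below, and $\mathcal H_{\pi_r}$ has $\rho_{\pi_r}$ eigenvalues on $T_{\pi_r}(Y)$ that are bounded away from zero. Terms that vanish almost everywhere are discarded.

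For integers $K$ and $n$, put $\tau=K^{-3}$ and $\delta=K^{3-n}$. A *bin of level $j$* is a cube of the grid of side $K^{-j}$. We assume that

$$\|f-g\|_p\le c_1\delta^{2+1/p}\tag{4}$$

and derive a lower bound for $N$. The parameters are chosen in this order: a large number $t_0$, a small $c_1$, a large $K$, and any sufficiently large $n$. Positive constants $c,C$, and those in $O(\cdot)$, do not depend on $K$, $n$, $N$ or $g$. Constants $c_K,C_K$ may depend on $K$.

Let $\varphi=1/\cosh$, whose first three derivatives are bounded in modulus by $2\varphi$. For $|t|\le t_0$ set

$$\varphi_t(Y)=\varphi\big(q(Y)/\delta-t_0+t\big),\qquad Z(t)=\int_\Gamma g\,\varphi_t .$$

Draw a random pair $(r,Y)$ with density $\mu(r,Y)=g_r(Y)\varphi_0(Y)/Z(0)$. Let $\mathcal F_i^b$ be generated by $r$, $Y_{-b}$, and the level-$i$ bin of $Y_b$. If $\pi_r$ has fewer than $b$ blocks, let it be generated by $(r,Y)$. Define

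$$W_i^b(t)=\mathbb E\big[\varphi_t(Y)/\varphi_0(Y)\,\big|\,\mathcal F_i^b\big],\qquad \psi_i^b=(\log W_i^b)',\qquad \kappa_i^b=(\log W_i^b)'',$$

$$\Delta_i^b=\|\psi_{i+3}^b-\psi_i^b\|+\|\kappa_{i+3}^b-\kappa_i^b\|,$$

where $\|\cdot\|$ is the norm of $L^2(-t_0,t_0)$. The next lemma says that the profiles $W_i^b$ rarely change from one level to the next, and that the zero of $f$ keeps them from being exponential.

**Lemma 3.** *We have $Z(0)\ge c\delta^3$ and $\sum_i\mathbb E(\Delta_i^b)^2\le C$. There is an event $G$ of probability at least $0.8$ on which*

$$|q(Y)|\le K\delta,\qquad g(Y)\le2f(Y),\qquad \|\kappa_i^b\|\ge c\quad\text{for all }i,b.$$

*Proof.* The image of Lebesgue measure under $q$ has a density that is bounded, and bounded below near zero. By (4) and Hölder's inequality, $\int|f-g|\varphi_t\le Cc_1\delta^3$. Hence, for small $c_1$ and $\delta$,

$$Z(t)\asymp\delta^3\big(1+(t_0-t)^2\big),$$

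with constants independent of $t_0$. In particular, $\mathbb EW_i^b(t_0)\le C/t_0^2$ and $\mathbb EW_i^b(-t_0)\le C$, again with $C$ independent of $t_0$. The maximal inequality for nonnegative martingales shows that, with probability $1-O(1/t_0)$, we have $W_i^b(t_0)\le1/(2t_0)$ and $W_i^b(-t_0)\le t_0$ for all $i,b$. Fix $t_0$ so that this probability exceeds $0.9$. On this event, since $W_i^b(0)=1$, the second difference of $\log W_i^b$ with step $t_0$ is at most $-\log2$. Thus $\|\kappa_i^b\|\ge c$.

Where $g>2f$ we have $g\le2|f-g|$, so $\mathbb P(g>2f)\le Cc_1$. Also

$$\mathbb P(|q|>K\delta)\le Cc_1+C\int_{|u|>K}u^2\varphi(u-t_0)\,du .$$

These two probabilities total less than $0.1$ for small $c_1$ and large $K$.

Finally, $(W_i^b)_i$ is a bounded martingale in the Hilbert space $H^2(-t_0,t_0)$, so its squared increments have summable expectations. The functions $W_i^b$ are bounded below and have bounded derivatives. Therefore $\Delta_i^b\le C\|W_{i+3}^b-W_i^b\|_{H^2}$, which gives the remaining claim. ∎

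Now take two blocks $a<b$ and levels $i+j=n$ with $i,j\ge5$. Fix $r$ and all other blocks, and write $x=Y_a$, $y=Y_b$. Let $A$ be a level-$j$ bin for $x$ and $B$ a level-$i$ bin for $y$, with lower corners $x_A$ and $y_B$. A *cell* is a product set

$$\{x\in A:\ \lfloor K^nq(x,y_B)\rfloor=\ell\}\times B,\qquad \ell\in\mathbb Z.$$

On a cell, put

$$\bar q(y)=q(x_A,y)-q(x_A,y_B)+\ell K^{-n},\qquad z(x,y)=\frac{q(x,y)-\bar q(y)}{\delta}.$$

Since the mixed second derivatives of $q$ are bounded,

$$|z|\le C\tau,\qquad z(x,\cdot)\text{ varies by at most }C\tau^2\text{ on each bin of level }i+3.\tag{5}$$

The central step is that, in a typical cell, $x$ and $y$ spread only in directions that are nearly orthogonal with respect to $H_{ab}$.

**Lemma 4.** *Sets $X\subset A$ and $X'\subset B$ can be attached to each cell with the following property. For the cell containing the random point, the probability that $G$ holds and*

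$$Y_a\in X,\quad Y_b\in X',\quad |(x-x')^{\mathsf T}H_{ab}(Y)(y-y')|\le CK^{-n-1}\ \ \text{for all }x,x'\in X,\ y,y'\in X'\tag{6}$$

*fails is at most $C\big(K^{-1}+K^{10}\,\mathbb E(\Delta_i^b)^2\big)$.*

*Proof.* We drop the superscript $b$. By (5), the conditional law on a cell is within a constant factor of the product law $\widetilde{\mathbb P}$ with density proportional to

$$g_{r,a}(x)\,g_{r,b}(y)\,\varphi(\bar q(y)/\delta-t_0).$$

On the cell, $\psi_i$ and $\kappa_i$ depend only on $x$. Let $B'$ be the level-$(i+3)$ bin of $y$, and set

$$h_y(t)=\log\int_{B'}g_{r,b}(y')\,\varphi(\bar q(y')/\delta-t_0+t)\,dy' .$$

The first three derivatives of $h_y$ are bounded. Up to a factor independent of $t$, the function $W_{i+3}(t)$ is the same integral with $z(x,y')$ added to the argument of $\varphi$. Thus (5) gives

$$\psi_{i+3}(x,y)=h_y'+z(x,y)\,h_y''+O(\tau^2),\qquad \kappa_{i+3}(x,y)=h_y''+O(\tau).$$

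Take four points $\{x,x'\}\times\{y,y'\}$ of the cell, and let $\Delta^*$ be the sum of $\Delta_i$ over them. Both $h_y''$ and $h_{y'}''$ equal $\kappa_i(x)+O(\tau+\Delta^*)$ in $L^2(-t_0,t_0)$. So at each of the four points $(x^\circ,y^\circ)$,

$$\psi_i(x^\circ)=h'_{y^\circ}+z(x^\circ,y^\circ)\,\kappa_i(x)+O(\tau^2+\Delta^*).$$

Form the alternating sum of these four identities. The terms $\psi_i$ and $h'$ cancel. With $U=K^jx$, $V=K^iy$ and $H=H_{ab}(x_A,y_B)$, Taylor's formula shows that the alternating sum of $z$ is $\tau(U-U')^{\mathsf T}H(V-V')+O(\tau^2)$. Therefore

$$\|\kappa_i(x)\|\;|(U-U')^{\mathsf T}H(V-V')|\le C(\tau+\Delta^*/\tau).\tag{7}$$

Let $\Sigma_U,\Sigma_V$ be the covariance matrices under $\widetilde{\mathbb P}$, and put $\Theta=\operatorname{tr}(\Sigma_UH\Sigma_VH^{\mathsf T})$. If $x,x',y,y'$ are drawn independently from the marginals of $\widetilde{\mathbb P}$, then

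$$\widetilde{\mathbb E}\big[\big((U-U')^{\mathsf T}H(V-V')\big)^2\,\big|\,x\big]\ge2\Theta .$$

Square (7), take expectations, and average over the cells. This gives

$$\mathbb E\big[\|\kappa_i\|^2\Theta\big]\le C\big(K^{-6}+K^6\,\mathbb E\Delta_i^2\big).$$

By Lemma 3, $\mathbb P(G,\ \Theta>K^{-4})\le C(K^{-2}+K^{10}\,\mathbb E\Delta_i^2)$.

Let $X$ consist of the $x\in A$ for which $U\in\widetilde{\mathbb E}U+\sqrt K\,\Sigma_U^{1/2}\mathbb B$, where $\mathbb B$ is the unit ball. Define $X'$ in the same way. By Chebyshev's inequality, the random point misses $X\times X'$ with probability at most $C/K$. If $\Theta\le K^{-4}$, then on these sets $|(U-U')^{\mathsf T}H(V-V')|\le4K\sqrt\Theta\le4/K$. Replacing $H$ by $H_{ab}(Y)$ costs $O(\tau)$, and (6) follows. ∎

For a block $a$ and a level $j$, each other block $b$ supplies a cell containing the random point, in which $a$ is binned at level $j$ and $b$ at level $n-j$. Each of these cells has an attached subset of the level-$j$ bin of $Y_a$. Let $X_{a,j}$ be the intersection of these subsets with $\{x:|q(x,Y_{-a})|\le K\delta\}$. Let $\nu_j$ be the number of level-$(j+1)$ bins of $\Gamma$ that meet $\prod_aX_{a,j}$.

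Call $j\in\{0,\dots,n-1\}$ *good* if $5\le j\le n-5$ and (6) holds for all pairs of blocks, both at levels $(j,n-j)$ and at levels $(n-j,j)$. Then $n-j$ is good as well. Let $\beta$ be the number of levels that are not good. Lemmas 3 and 4 give

$$\mathbb E[1_G\,\beta]\le C(n/K+K^{10}).\tag{8}$$

From now on, $k$ and $\rho$ denote the number of blocks and the rank for $\pi_r$.

**Lemma 5.** *On $G$, every good level satisfies $\nu_j\nu_{n-j}\le CK^{2(d-k)-\rho}$.*

*Proof.* Consider the bounded set $K^j(\prod_aX_{a,j}-Y)$ and the corresponding set for $n-j$. Up to constants, $\nu_j$ and $\nu_{n-j}$ are their covering numbers at scale $1/K$. By (6), $|\mathcal H_\pi(u,v)|\le C/K$ for $u$ in the first set and $v$ in the second.

The condition $|q|\le K\delta=K^{4-n}$ and Taylor's formula show that both sets lie within $C/K$ of $T_\pi(Y)$. We may therefore project them onto this space. Split it into invariant subspaces $T'\oplus T''$ for $\mathcal H_\pi$, where $\dim T'=\rho$ and the eigenvalues on $T'$ are bounded away from zero. At the cost of a factor $CK^{d-k-\rho}$ in each covering number, pass to subsets whose $T''$ components vary by at most $1/K$.

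For each subset, take the convex hull of the differences of its $T'$ components and enlarge it by $1/K$. We obtain symmetric convex bodies $\Omega,\Omega'\subset T'$ with $|\mathcal H_\pi|\le C/K$ on $\Omega\times\Omega'$. The Blaschke–Santaló inequality $|\Omega|\,|\Omega^\circ|\le C$ gives $|\Omega|\,|\Omega'|\le CK^{-\rho}$. The covering numbers of the two subsets thus have product at most $CK^{2\rho}|\Omega||\Omega'|\le CK^\rho$. ∎

Lemma 5 makes each block easy to guess from $r$ and the other blocks. The main theorem follows because this is possible only when $r$ takes many values.

**Theorem 1.** *Let $f$ satisfy (3), and let $1\le p\le\infty$, $D>0$ and $\gamma>0$. There is $c>0$ such that*

$$\|f-g\|_{L^p(\Gamma)}\ge c\,N^{-(4+2/p)/D-\gamma}$$

*whenever $g$ is a sum of $N$ terms, each a $\pi$-product for some partition of index at least $D$. In particular, if $d\ge13$ and $q$ is generic, then*

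$$E_N(f)_p\ge c\,N^{-(4+2/p)/(d-12)-\gamma}.$$

*Proof.* Assume (4). For each block $a$, define a probability density $Q_a(\,\cdot\mid r,Y_{-a})$ by the following procedure, which tries to guess $Y_a$.

1. Guess $\lfloor K^nq(Y)\rfloor$ uniformly among the integers of modulus at most $K^4$. Then perform steps 2 and 3 for $j=0,\dots,n-1$.
2. Given the current level-$j$ bin, guess the cells that define $X_{a,j}$. When $a$ plays the role of $y$, the cell is determined. When it plays the role of $x$, only $\ell$ is unknown. By (5) and step 1 there are $O(1)$ candidates, and we pick one uniformly.
3. With probability $1/2$, choose uniformly a child of the current bin that meets the guessed set $X_{a,j}$. Otherwise, or if that set is empty or undefined, choose any child uniformly.
4. Output a uniform point of the final bin.

By (8), with probability at least $0.7$ the event $G$ holds and $\beta\le C(n/K+K^{10})$. At such a point, the runs in which all guesses are correct give

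$$\prod_aQ_a(Y_a\mid r,Y_{-a})\ \ge\ c_KC^{-n}K^{dn-d\beta}\prod_{j\text{ good}}\nu_j^{-1}\ \ge\ c_KC^{-n}\delta^{-k-\rho/2}.\tag{9}$$

The last step uses Lemma 5, the symmetry of the good levels, and $K^{1/K}\le2$.

For an upper bound we use the following form of Markov's inequality. If a point is drawn from one density, then any other density of mass at most one exceeds $20d$ times the first, at that point, with probability at most $1/(20d)$. Let $\mu_a$ be the marginal density of $(r,Y_{-a})$. Comparing $\mu_aQ_a$ with $\mu$ gives $Q_a\le C\mu/\mu_a$. Comparing $\mu_a$ with marginals of the terms gives

$$\mu_1\ge\frac{c\int g_r\,dY_1}{N\|g_r\|_1},\qquad \mu_a\ge\frac{c\int g_r\,dY_a}{\|g\|_1}\quad(a\ge2).$$

These inequalities hold together with probability at least $0.9$. Since $g_r$ is a product, $\prod_a\int g_r\,dY_a=g_r^{k-1}\|g_r\|_1$. Moreover $\|g\|_1\le C$ and $\mu\le Cg_r\delta^{-3}$, and on $G$ we have $g_r\le2f\le CK^2\delta^2$. Hence

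$$\prod_aQ_a\le\frac{CN\mu^k}{g_r^{k-1}}\le CNg_r\,\delta^{-3k}\le C_KN\delta^{2-3k}.\tag{10}$$

With positive probability (9) and (10) both hold, so

$$N\ge c_KC^{-n}\delta^{-(\rho-4(k-1))/2}\ge c_KC^{-n}\delta^{-D/2}.$$

Given a small $\gamma'>0$, take $K$ so large that $C\le K^{\gamma'}$. Then (4) implies $N\ge c_K\delta^{-D/2+\gamma'}$ for all $n\ge n_0$. For a given $N$, take the least $n\ge n_0$ for which this inequality is false. Then (4) is false, and $\delta\ge c_KN^{-1/(D/2-\gamma')}$. This proves the first claim. The second follows from Lemma 1. ∎

## 3 Sharpness through explicit approximations of known PDFs

We repeatedly use an elementary fact.

**(B)** Suppose that a polynomial of bounded degree, with bounded coefficients, is at least $c>0$ at some point of a sufficiently small cube in a bounded region. Then its tensor-product Bernstein coefficients on that cube are positive. On the cube it is therefore a sum of boundedly many products of nonnegative univariate functions.

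This holds because each coefficient differs from the value at that point by $O(\text{side length})$.

### 3.1 A quartic PDF with a curved zero set

Let $q$ be a generic quadratic polynomial with an interior zero and no critical point in $\Gamma$. By Lemma 2, small perturbations of $\sum_l(Y_l-\frac12)$ provide examples. For these, the order in Theorem 1 is correct in every norm.

**Theorem 2.** *Let $d\ge13$ and $f=q^2/\int_\Gamma q^2$. For $1\le p\le\infty$ and $\gamma>0$,*

$$c\,N^{-(4+2/p)/(d-12)-\gamma}\le E_N(f)_p\le C\,N^{-(4+2/p)/(d+2)}$$

*for all large $N$.*

*Proof.* Only the upper bound remains. Use bins of side $h$ and put $\delta=h^2$. On a bin with corner $Y^0$, let $\lambda_l=\partial_lq(Y^0)(Y_l-Y_l^0)/\delta$ and $v=q(Y^0)/\delta+\sum_l\lfloor\lambda_l\rfloor$. Then $q=\delta(v+e)$, where $e$ is a quadratic polynomial with bounded coefficients in $2d$ univariate functions with values in $[0,1]$. These are the fractional parts $\{\lambda_l\}$ and the local coordinates $(Y_l-Y_l^0)/h$.

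If $|v|\ge C$, the Bernstein coefficients of $(1+e/v)^2$ in these $2d$ variables are positive. So $q^2\,1_{\{|v|\ge C\}}$ is a nonnegative combination of the functions $\mathsf B\cdot1_{\{\sum_l\lfloor\lambda_l\rfloor=s\}}$. Here $s$ takes $O(1/h)$ values, and $\mathsf B$ runs through boundedly many products of nonnegative univariate functions. For each $\mathsf B$, all these functions are computed with $O(h^{-2})$ nodes, by adding one coordinate at a time and recording the partial sum.

The resulting circuit has size $O(h^{-d-2})$. It equals $f$ except on a subset of $\{|q|\le C\delta\}$, where it is zero. That set has measure $O(\delta)$, so the error is $O(\delta^{2+1/p})$. ∎

### 3.2 An arbitrary smooth PDF

In the maximum norm, order four is attained for all smooth PDFs, and no depth is needed. The role of the fourth derivative was suggested by the Fefferman–Phong decomposition into squares [10], although we do not use that theorem.

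**Lemma 6.** *Let $R=1+3d^4$. A cubic polynomial $P$ that is positive on $[-R,R]^d$ is a sum of at most $\binom{d+3}{3}$ terms $(1\pm y_l)\,\ell(y)^2$ with $\ell$ affine.*

*Proof.* By Carathéodory's theorem it suffices to show that $P$ lies in the cone generated by these terms. Otherwise some nonzero linear functional $\Lambda$ on cubics is nonnegative on the cone and has $\Lambda(P)\le0$. We have

$$|\Lambda(y_l\ell^2)|\le\Lambda(\ell^2),\qquad \Lambda(y_l^2)\le\Lambda(1),$$

the latter because $2(1-y_l^2)=(1+y_l)(1-y_l)^2+(1-y_l)(1+y_l)^2$. If $\Lambda(1)=0$, these inequalities force $\Lambda=0$. So we may assume $\Lambda(1)=1$. We reach a contradiction by representing $\Lambda$ as a probability measure on $[-R,R]^d$.

Put $z=y-\Lambda(y)$, where $|\Lambda(y_l)|\le1$. The matrix $\Sigma=\Lambda(zz^{\mathsf T})$ is positive semidefinite, with trace at most $d$. Use an orthonormal eigenbasis $e_a$, with eigenvalues $\sigma_a^2$. In this basis $|\Lambda(z_a\ell^2)|\le2\sqrt d\,\Lambda(\ell^2)$. By polarization and symmetry, every nonzero third moment $m_{abc}=\Lambda(z_az_bz_c)$ satisfies

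$$|m_{abc}|\le2\sqrt d\,\sigma_a\sigma_b\sigma_c/\sigma_*,\qquad \sigma_*=\max(\sigma_a,\sigma_b,\sigma_c).$$

Let $\lambda=d^4$. For each ordered triple with $m_{abc}\ne0$, spread the mass

$$\frac{|m_{abc}|\,\sigma_*^3}{6\lambda^3\sigma_a\sigma_b\sigma_c}\le\frac{\sqrt d\,\sigma_*^2}{3\lambda^3}$$

equally over the four points $(\lambda/\sigma_*)(\epsilon_1\sigma_ae_a+\epsilon_2\sigma_be_b+\epsilon_3\sigma_ce_c)$ whose signs satisfy $\epsilon_1\epsilon_2\epsilon_3=\operatorname{sign}m_{abc}$. The resulting measure has mean zero, third moments $m_{abc}$, and mass at most $1/2$. Its second moment matrix is at most $d^{7/2}\Sigma/\lambda\preceq\Sigma$.

Let $m_0\ge1/2$ be the missing mass and $\Sigma'$ the missing second moment matrix. Spread $m_0$ equally over the $2d$ points $\pm\sqrt{d/m_0}\,\Sigma'^{1/2}e_a$. All moments of order at most three now agree with those of $\Lambda$, and all points satisfy $|z|\le3d^4$. ∎

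The next lemma is a many-variable version of the logarithmic factorization of $(i-j)^2$ in [12]; see also [3].

**Lemma 7.** *An affine function $\ell$ with $|\ell|\le1/5$ on a cube has its square within $16^{-J}$, on that cube, of a mixture of $C_dJ$ products.*

*Proof.* For $\mathbf z\in\mathbb R^d$ put $z=\sum_lz_l$ and $\hat z=\sum_l\lfloor100d\,z_l\rfloor/(100d)$, so that $|z-\hat z|<0.01$. Let $\langle\cdot\rangle$ denote the distance to $\mathbb Z$. Define $F(\mathbf z)=\langle z\rangle^2$ if $\langle\hat z\rangle\le1/4$, and $F(\mathbf z)=0.01$ otherwise. Then $F\le0.26^2$. Consider $\Phi(\mathbf z)=F(\mathbf z)-F(4\mathbf z)/16$.

- If $F(\mathbf z)$ is given by the second formula, then $\Phi\ge0.005$.
- If only $F(4\mathbf z)$ is given by the second formula, then $\langle z\rangle\ge0.06$ and $\Phi\ge0.002$.
- If both are given by the first formula, then $\Phi=0$ when $\langle z\rangle\le1/8$, and $\Phi\ge0.01$ otherwise.

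The function $\Phi$ has period one in each variable and is polynomial on each bin of side $1/(400d)$. On each bin it is therefore identically zero or at least $0.002$. By (B), applied on a finer grid, it is a mixture of $C_d$ periodic products. For $|z|\le1/5$,

$$z^2=F(\mathbf z)=\sum_{j<J}16^{-j}\Phi(4^j\mathbf z)+16^{-J}F(4^J\mathbf z).$$

Write $\ell$ as a sum of univariate functions $z_l$ and drop the last term. ∎

**Theorem 3.** *For every PDF $f\in C^4(\Gamma)$ and $N\ge2$, there is a mixture $g$ of $N$ products with piecewise-polynomial factors such that $\|f-g\|_\infty\le C(N/\log N)^{-4/d}$.*

*Proof.* Divide $[h^4,1-h^4]$ into $O(1/h)$ intervals of length at most $h$ whose $R$-fold dilates lie in $[0,1]$. This is done by grading geometrically near the endpoints. On each product bin, the cubic Taylor polynomial of $f$, increased by $Ch^4$, is positive on the dilated bin. Apply Lemma 6 in local coordinates. The resulting functions $\ell$ are uniformly bounded, because on the bin each term is at most their bounded sum. After scaling, Lemma 7 with $J=O(\log(1/h))$ gives error $O(h^4)$ with $O(h^{-d}\log(1/h))$ products in all. Extending each factor by constants to $[0,1]$ adds an error $O(h^4)$. ∎

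### 3.3 A quartic PDF with two groups of variables

The term $-4(k-1)$ in the index might look like a loss in the proof. For two blocks we now show that it is not. Write $\operatorname{rk}_+F$ for the least number of terms in a representation $F(x,y)=\sum_ra_r(x)b_r(y)$ with nonnegative measurable factors.

The construction lets many distant pieces of the zero set share the same terms. Sharing of this kind appears in [14], and convexity keeps the pieces apart as in Behrend's construction [2]. The unwanted cross terms are controlled by a lattice point estimate.

**Lemma 8.** *For $R\ge1$, $\theta\in\mathbb R^6$, $\lambda\in\mathbb R$ and $\gamma>0$, at most $C_\gamma R^{4+\gamma}$ points $w\in\mathbb Z^6$ satisfy $|w|\le R$ and $\big||w+\theta|^2-\lambda\big|\le1$.*

*Proof.* Split $w$ into two triples, and group each triple $w'$ by the integer part of $|w'+\theta'|^2$. By the Cauchy–Schwarz inequality, it suffices to count pairs of triples with $|(w'-w'')\cdot(w'+w''+2\theta')|\le1$. For fixed $u=w'-w''$, the integer $u\cdot(w'+w'')$ has at most three possible values. Two solutions with the same value differ by a vector orthogonal to $u$.

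It remains to count $u,v\in\mathbb Z^3$ of length at most $4R$ with $u\cdot v=0$. By the divisor bound, each choice of $u_1,v_1,u_2,v_2$ with $u_1v_1+u_2v_2\ne0$ has $O(R^\gamma)$ completions. There are $O(R^{2+\gamma})$ other choices, each with $O(R)$ completions. ∎

**Lemma 9.** *Let $x=(s,\xi)$ and $y=(t,\eta)$ range over bounded subsets of $\mathbb R\times\mathbb R^6$, and let $q=|\xi-\eta|^2+s+t$. Then $\operatorname{rk}_+(q^2+\sigma)\le C_\gamma\sigma^{-2-\gamma}$ for $0<\sigma\le1$ and every $\gamma>0$.*

*Proof.* By translation and scaling we may take $\xi,\eta\in[0,1)^6$ and $|s|,|t|\le10$. Put $F_\sigma=q^2+\sigma$. Fix a large integer $L$ and let $P=\lceil L^\gamma\rceil$. For $m\in\mathbb Z^6$ with $|m|_\infty<L$, define

$$S_m(x)=L^2s+2Lm\cdot\xi-|m|^2,\qquad T_m(y)=L^2t-2Lm\cdot\eta .$$

For every such $m$,

$$\varrho:=L^2q=|L\xi-L\eta-m|^2+S_m+T_m.\tag{11}$$

Consider the labels $r=(m,\iota,\alpha,\beta)$ with $\iota\in(\mathbb Z/P\mathbb Z)^6$ and integers $\alpha,\beta$ satisfying $|\alpha+\beta|\le9$. Let $a_r(x)$ and $b_r(y)$ be the indicator functions of

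$$\{\lfloor L\xi\rfloor\equiv\iota,\ \lfloor S_m\rfloor=\alpha\}\qquad\text{and}\qquad\{\lfloor L\eta\rfloor\equiv\iota-m,\ \lfloor T_m\rfloor=\beta\}.$$

Since $|S_m|\le CL^2$, at most $N_0=CP^6L^8$ labels occur. On these sets define

$$x_r=(S_m-\alpha,\{L\xi\}),\qquad y_r=(T_m+\alpha,\{L\eta\}),$$

which again lie in the domain. For $\sigma'=L^4\sigma\le1$, put

$$\Psi=L^4F_\sigma(x,y)-\sum_ra_r(x)b_r(y)F_{\sigma'}(x_r,y_r).\tag{12}$$

We claim that, at each point, $\Psi=0$ or $\Psi\ge2$.

Let $m^*=\lfloor L\xi\rfloor-\lfloor L\eta\rfloor$ and $\theta=\{L\xi\}-\{L\eta\}$. The nonzero terms in (12) correspond one to one to the vectors $m\equiv m^*\pmod P$ with $|\lfloor S_m\rfloor+\lfloor T_m\rfloor|\le9$. Call these vectors active. For an active $m$, we have $|S_m+T_m|\le11$, and $q(x_r,y_r)=|\theta|^2+S_m+T_m$ has modulus at most $17$. If also $m=m^*-Pw$ with $w\ne0$, then (11) gives

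$$\big||Pw+\theta|^2-\varrho\big|\le11,\qquad\text{so that}\qquad \varrho\ge P^2/2>17.\tag{13}$$

Suppose that $m^*$ is active. Its term has $q(x_r,y_r)=\varrho$, so $|\varrho|\le17$. By (13) no other vector is active, and $\Psi=0$.

Suppose that $m^*$ is not active. Then (11), with $|\theta|^2\le6$, gives $|\varrho|\ge2$. By (13) and Lemma 8, at most $C_\gamma L^\gamma\varrho^2/P^4$ vectors are active. For large $L$ this is at most $\varrho^2/600$. Each contributes at most $290$ to the sum in (12), so $\Psi\ge\varrho^2/2\ge2$. This proves the claim.

Partition the domains of $x$ and of $y$ into finitely many small sets on which all the integer parts above are constant. On each product of two such sets, only one of the two cases occurs, and $\Psi$ is a polynomial whose coefficients are bounded uniformly in $\sigma$. By (B), $\operatorname{rk}_+\Psi\le C_L$. Thus

$$\operatorname{rk}_+F_\sigma\le C_L+N_0\operatorname{rk}_+F_{L^4\sigma}.$$

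For $\sigma\ge L^{-4}$, fact (B) gives $\operatorname{rk}_+F_\sigma\le C_L$ directly. Since $N_0\le L^{8+8\gamma}$ for large $L$, iteration gives $\operatorname{rk}_+F_\sigma\le C\sigma^{-2-2\gamma}$. As $\gamma$ is arbitrary, the lemma follows. ∎

**Theorem 4.** *(i) For $n\ge8$ and unit vectors $u,v\in\mathbb R^n$,*

$$\operatorname{rk}_+\big((u\cdot v)^2+\varepsilon\big)=\varepsilon^{-(n-4)/2+o(1)}\qquad(\varepsilon\to0).$$

*(ii) Let $d\ge14$ be even, and let $f$ be the PDF proportional to $(1-x\cdot y)^2$ on $[0,1]^{d/2}\times[0,1]^{d/2}$. Then*

$$\inf_{\operatorname{rk}_+g\le N}\|f-g\|_\infty=N^{-4/(d-6)+o(1)} .$$

*Proof.* Put $d=2n-2$. Taking $u$ and $v$ proportional to $(1,x)$ and $(1,-y)$ turns a factorization in (i) into an approximation in (ii) with error $O(\varepsilon)$. Since $(n-4)/2=(d-6)/4$, it suffices to prove the lower bound in (ii) and the upper bound in (i).

For $q=1-x\cdot y$, the dot product pairs $y^\perp$ with $x^\perp$ nondegenerately at each zero of $q$. So $\rho_\pi=d-2$ and $D_\pi=d-6$, and Theorem 1 gives the lower bound.

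For the upper bound, partition the sphere into finitely many small sets and treat each product of two sets separately. If $|u\cdot v|\ge0.1$ throughout the product, use (B). Otherwise choose orthonormal coordinates in which $u_1,v_2\ge1/2$. Then

$$u\cdot v=u_1v_2\,q,\qquad q=s+t-2\xi\cdot\eta,$$

where $(s,\xi)$ and $(t,\eta)$ are bounded functions of $u$ and of $v$, respectively, and $\xi,\eta\in\mathbb R^{n-2}$.

Split $\xi=(\xi',\xi'')$ with $\xi'\in\mathbb R^6$, and split $\eta$ likewise. Let $\phi_\nu(\xi'')$ be the hat functions of a grid of side $\delta$ with nodes $\nu$, and let $q_\nu$ be $q$ with $\xi''$ replaced by $\nu$. Then

$$q_\nu=|\xi'-\eta'|^2+(s-|\xi'|^2)+(t-|\eta'|^2-2\nu\cdot\eta''),$$

so Lemma 9 applies to each $q_\nu$. Hat functions reproduce multilinear functions, and therefore

$$\sum_\nu\phi_\nu(\xi'')(q_\nu^2+\delta^2)=q^2+\delta^2+4\sum_l\omega_l(\xi''_l)(\eta''_l)^2,\qquad 0\le\omega_l\le\delta^2 .$$

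The left side has nonnegative rank at most $C\delta^{-(n-8)}\delta^{-4-2\gamma}$. After multiplication by $(u_1v_2)^2$, it exceeds $(u\cdot v)^2$ by boundedly many terms $C\delta^2a(u)b(v)$ with $0\le a,b\le1$. Since $1-ab=(1-a)+a(1-b)$, boundedly many further terms turn this excess into a constant $\varepsilon=C'\delta^2$. ∎

## 4 Application to sparse-grid estimation and to linear lifts

**PDFs with zeros.** Let $f$ be the quartic of Theorem 2. Any estimator whose output is a positive circuit with $O(M)$ nodes has $L^2$ error at least $M^{-5/(d-12)-o(1)}$, whatever the samples are. The same holds, with the exponent multiplied by $A$, for $O(M^A)$ nodes. So the sparse-grid extension proposed in [7] cannot keep intrinsic positivity and gain a dimension-independent rate for all smooth PDFs.

**PDFs bounded away from zero.** Here the extension is possible. We use the piecewise-linear multiwavelets of [1] on a sparse grid [6]. Let $P_l$ be the orthogonal projection onto discontinuous piecewise-linear functions on $2^l$ equal intervals, with $P_{-1}=0$. For a multi-index $\mathbf l$, let $\mathcal K_{\mathbf l}$ be the kernel of $\bigotimes_i(P_{l_i}-P_{l_i-1})$, which is explicit in terms of Legendre polynomials. Given independent samples, set

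$$\hat f_{\mathbf l}=\frac1M\sum_{m=1}^M\mathcal K_{\mathbf l}(\cdot,Y^m),\qquad t_{\mathbf l}=\|\hat f_{\mathbf l}\|_\infty .$$

Each $\hat f_{\mathbf l}$ is multilinear on the bins of its grid, so $t_{\mathbf l}$ is the largest modulus of a nodal value. Let $n=\lceil\frac15\log_2M\rceil$ and $n_0=\lfloor n/d\rfloor$. Let $\mathcal L$ consist of the $\mathbf l$ with $|\mathbf l|=\sum_il_i\le n$ and $\max_il_i>n_0$. Define

$$\hat g=\Big[\sum_{\max l_i\le n_0}\hat f_{\mathbf l}-\sum_{\mathbf l\in\mathcal L}t_{\mathbf l}\Big]_++\sum_{\mathbf l\in\mathcal L}(\hat f_{\mathbf l}+t_{\mathbf l}),\qquad \hat f=\hat g\Big/\!\int_\Gamma\hat g,$$

where $[\,\cdot\,]_+$ replaces negative nodal values on the grid of side $2^{-n_0}$ by zero.

**Theorem 5.** *For every sample, $\hat f$ is a PDF and a nonnegative combination of $O(M^{1/5}\log^{d-1}M)$ hat functions restricted to bins. It is computed in $O(M\log^dM)$ operations, with no linear solve. If $\min f>0$ and $\partial^\alpha f$ is continuous for all $\alpha\le(2,\dots,2)$, then*

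$$\mathbb E\|\hat f-f\|_2^2\le CM^{-4/5}\log^{d-1}M .$$

*Proof.* Let $\hat s=\sum_{|\mathbf l|\le n}\hat f_{\mathbf l}$. Then $\hat g\ge\hat s$ and $\int\hat s=1$, so $\int\hat g\ge1$. Each summand of $\hat g$ has nonnegative nodal values. The grids contain $O(2^nn^{d-1})$ bins in all, and each sample affects $O(1)$ bins in each of $O(n^d)$ grids. This proves the first two claims.

The mean $f_{\mathbf l}$ of $\hat f_{\mathbf l}$ satisfies $\|f_{\mathbf l}\|_\infty\le C4^{-|\mathbf l|}$, by the univariate error estimate applied in each variable. Orthogonality then gives

$$\mathbb E\|\hat s-f\|_2^2\le Cn^{d-1}(2^n/M+16^{-n}).$$

Since $|\mathcal K_{\mathbf l}|\le CM^{1/5}$, Hoeffding's inequality at the nodes shows that $\|\hat f_{\mathbf l}-f_{\mathbf l}\|_\infty\le M^{-1/4}$ for all $|\mathbf l|\le n$, except with probability $C\exp(-cM^{1/10})$. When these bounds hold, the expression in brackets is at least $\min f-C4^{-n_0}-Cn^dM^{-1/4}$. This is positive for large $M$, and then $\hat f=\hat s$. The exceptional event is negligible because $\hat f\le C2^nn^d$ always. ∎

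**Linear lifts of the semidefinite cone.** Let $\mathcal C$ be the set of positive semidefinite $n\times n$ matrices of trace one, translated by $-I/n$. The extension complexity of a polytope is the least number of facets of a polytope that projects onto it. Let $\operatorname{xc}_n(\varepsilon)$ be the least extension complexity of a polytope lying between $(1-\varepsilon)\mathcal C$ and $\mathcal C$. Ben-Tal and Nemirovski [3] proved $\operatorname{xc}_2(\varepsilon)=O(\log(1/\varepsilon))$, and Fawzi [9] proved $\operatorname{xc}_n(\varepsilon)\ge e^{c\sqrt n}$ for fixed $\varepsilon$.

**Corollary 1.** *For fixed $n\ge8$, $\operatorname{xc}_n(\varepsilon)=\varepsilon^{-(n-4)/2+o(1)}$ as $\varepsilon\to0$.*

*Proof.* By the theorem of Yannakakis [24], in the form of [9, Theorem 4 and (3)], $\operatorname{xc}_n(\varepsilon)$ equals the nonnegative rank of $(1-\varepsilon)n(u\cdot v)^2+\varepsilon$ on pairs of unit vectors. The factors can be taken measurable. To see this, replace the vector $(a_r(u))_r$ by the nonnegative solution of least norm of the factorization equations, which reduce to finitely many, and then do the same for $(b_r(v))_r$. Theorem 4(i) completes the proof. ∎

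## 5 Concluding remarks

The zeros of a PDF decide whether intrinsic positivity can be combined with a sparse-grid rate. For smooth PDFs bounded away from zero, an explicit estimator achieves both. A single generic piece of hypersurface on which the PDF vanishes quadratically limits every positive circuit to order $4+2/p$, however smooth the PDF is. For such PDFs, a sum–product representation with a dimension-independent rate must subtract somewhere, as the squared models of [16, 17] do.

All of our results are asymptotic at fixed $d$, with constants that depend on $d$. Three questions remain open. For general circuits we have determined the exponent only up to an additive constant in the dimension. For $p<\infty$, the upper bound of order $4+2/p$ is proved for the quartics of Theorem 2 and not for every smooth PDF. Finally, Corollary 1 does not determine the exponent for $3\le n\le7$.
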